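# The Worst-Case Consensus Time of Two Undirected Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Chevalier, Hendrickx and Jungers proved that a system switching between two undirected stochastic matrices reaches consensus for every switching sequence as soon as it does so for three test sequences. We ask how slow such a system can be once it has passed this test.

With $n$ agents, we prove that every product of $36n^2$ matrices then has a positive column, and that the quadratic order is optimal. If the nonzero entries are at least $\delta\le 1/6$ and $n$ is large, the worst-case consensus time is $\delta^{-\Theta(n^2)}$. Over sequences of period at most $p$, with $p\ge128$, it is $\delta^{-\Theta(n\min(n,p))}$. The lower bounds are attained by pairs for which the three test sequences converge in time polynomial in $n$ and $1/\delta$.

As a side result, we obtain two graphs of bounded degree, with loops, on which a switched simple random walk has worst-case expected cover time $2^{\Theta(n^2)}$.

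## 1 Introduction

In a consensus system, each agent repeatedly replaces its value by a weighted average of the values of its neighbors. The network may change over time, and often one knows only the set $S$ of stochastic matrices that can occur. One then wants to know whether the agents agree for every switching sequence, and how long this takes.

Blondel and Olshevsky showed that the first question is decidable, and that it is NP-hard already for three *undirected* matrices, that is, matrices with a symmetric zero pattern [2]. Chevalier, Hendrickx and Jungers gave a singly exponential algorithm and found that two undirected matrices are an exception [1]. For such a pair it suffices to test the sequences

$$1,1,1,\dots\qquad 2,2,2,\dots\qquad 1,2,1,2,\dots \tag{1}$$

Their proof shortens a hypothetical non-converging periodic trajectory, so it gives no information on the speed of the converging ones. The available guarantee is the general one of Paz [3]: if all sequences converge, then every product of length $\frac12(3^n-2^{n+1}+1)$ is a strict contraction (see also [1, 2, 4]). The resulting bound on the consensus time is doubly exponential.

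In the other direction, time-varying undirected graphs can have cover times and consensus times of order $2^{\Omega(n)}$ [7, 8]. Saloff-Coste and Zúñiga survey related quantitative questions, including some on pairs of reversible chains [9].

The closest work is that of Condon and Hernek on random walks on edge-colored graphs [5, 6]. They show that the worst-case cover time is exponential with two colors and doubly exponential with three. As we recall them, their two-color bounds are $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$, and their upper bound compares an arbitrary color sequence with the alternating ones. We quote these details from memory, and no proof below depends on them. Covering asks a single walk to reach each vertex at some time. Consensus asks two walks to be at the same vertex at the same time, which needs a different argument.

In this article, we determine the order of the exponent in the worst-case consensus time of two undirected matrices that pass the test (1). For nonzero entries at least $\delta\le1/6$ and large $n$, this time is $\delta^{-\Theta(n^2)}$.

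The upper bound comes from a quadratic bound on the length of products without a positive column. The lower bound comes from two graphs of degree at most six drawn on a ladder. These graphs mix in polynomial time along each sequence of (1), so the test certifies convergence without certifying its speed. We also determine how the exponent grows with the period of the switching sequence.

### 1.1 Outline

Section 2 states the problem. Section 3 represents products as walks on the integers, and Section 4 uses this representation to prove the quadratic bound. Section 5 derives upper bounds on the consensus time. Section 6 constructs the slow pair, and Section 7 combines the two sides.

## 2 Problem Setting

Let $V$ be a set of $n\ge2$ agents. Let $S=\{A_1,A_2\}$ consist of two stochastic matrices indexed by $V$ that are undirected: $(A_c)_{ij}>0$ if and only if $(A_c)_{ji}>0$. Diagonal entries may vanish. For a sequence $\sigma$ with values in $\{1,2\}$, we consider

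$$x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0 .$$

As in [1], disagreement is measured by $\|x\|_{\mathcal P}=\frac12(\max_i x_i-\min_i x_i)$. This seminorm does not increase along trajectories.

**Definition 1.** The set $S$ is a *consensus pair* if, for each of the three sequences (1) and every $x_0$, the trajectory converges to a multiple of $\mathbf 1$.

By [1], all switching sequences then converge. This also follows from Theorem 1 below.

**Definition 2.** The *consensus time* $T(S,\sigma)$ is the least $t$ such that $\|x(t)\|_{\mathcal P}\le\frac12\|x_0\|_{\mathcal P}$ for all $x_0$.

We write $T^*(n,p,\delta)$ for the supremum of $T(S,\sigma)$ over

- all consensus pairs with at most $n$ agents whose nonzero entries are at least $\delta$, and
- all periodic sequences $\sigma$ of period at most $p$.

The value $p=\infty$ means that $\sigma$ is arbitrary.

**Problem 1.** How long can a product of matrices from a consensus pair be without having a positive column?

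**Problem 2.** How does $T^*(n,p,\delta)$ grow?

The graph of a nonnegative matrix $M$ has an arc $(i,j)$ when $M_{ij}>0$. We use the following standard facts [10, 11].

- The powers of a stochastic matrix converge to a matrix of rank one if and only if its graph has a single closed strongly connected component and this component is aperiodic. We call it the *closed class*.
- A strongly connected aperiodic graph on at most $n$ vertices has walks of every length $k\ge n^2$ between any two vertices (Wielandt).
- A stochastic matrix is *scrambling* if any two of its rows have positive entries in a common column. If these entries can be chosen at least $\eta$, then $\|Mx\|_{\mathcal P}\le(1-\eta)\|x\|_{\mathcal P}$ for all $x$. If $M$ is not scrambling, then $\|Mx\|_{\mathcal P}=\|x\|_{\mathcal P}>0$ for some $x$.

## 3 Products as walks on the integers

In this section and the next, $S$ is a consensus pair. We cut products of even length into *blocks* of two matrices:

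$$F=A_1A_2,\qquad B=A_2A_1,\qquad D_1=A_1^2,\qquad D_2=A_2^2 .$$

The graph of $B$ is the reverse of the graph of $F$. The powers of $F$ and of $B$ converge to matrices of rank one, because $F^{k+1}=A_1B^kA_2$.

The graph of $A_c$ is connected and not bipartite. Hence the graph of $D_c$ is undirected and connected, and it has a loop at every vertex. We denote its graph distance by $d_c$.

We write $M\succeq M'$ when every arc of $M'$ is an arc of $M$. For $I\subseteq V$, we write $IM$ for the set of out-neighbors of $I$ in the graph of $M$.

Given a word $w=w_1\cdots w_m$ of blocks and a nonempty set $I_0$, let
$$I_t=I_0w_1\cdots w_t .$$
The *height* $h_t$ is the number of blocks $F$ minus the number of blocks $B$ among $w_1,\dots,w_t$.

The first lemma is a form of the deletion of squares used in [1].

**Lemma 1.** *Let $t<t'$, $M=w_{t+1}\cdots w_{t'}$ and $k=h_{t'}-h_t$.*

1. *If $k\ge0$ then $M\succeq F^k$. If $k\le0$ then $M\succeq B^{-k}$.*
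2. *If $k=0$ then $M\succeq D_1$ or $M\succeq D_2$.*

*Proof.* We have $FB=A_1D_2A_1\succeq D_1$, and likewise $BF\succeq D_2$. So $D_1$, $D_2$, $FB$ and $BF$ have positive diagonals. Deleting one of these factors from a product cannot create an arc, and it preserves the total change of height.

Repeated deletions end with $F^k$ or $B^{-k}$, which proves the first claim. If $k=0$, they end with the empty word. Stopping before the last deletion proves the second claim. ∎

It follows that each return to a given height makes progress in one of two connected graphs.

**Lemma 2.** *Let $t_1<\dots<t_k$ be times of equal height. Let $Y$ and $Y'$ be nonempty sets with $Y\subseteq I_{t_1}$ and $Y'\cap I_{t_k}=\emptyset$. Then*
$$k<d_1(Y,Y')+d_2(Y,Y').$$

*Proof.* Consider the $k-1$ factors between consecutive times $t_i$. By Lemma 1, we can split them into $k_1$ factors that dominate $D_1$ and $k_2$ factors that dominate $D_2$. All of them have positive diagonals, so their product dominates both $D_1^{k_1}$ and $D_2^{k_2}$. Therefore $k_c\le d_c(Y,Y')-1$ for $c=1,2$. ∎

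These lemmas already give a cubic bound for Problem 1. A product without a positive column visits $O(n^2)$ heights by Wielandt's bound, and it visits each of them $O(n)$ times by Lemma 2. The next section shows that the number of visits can be amortized.

## 4 A quadratic bound on products

We need two facts about graphs. The first uses the classical tour around a spanning tree.

**Lemma 3.** *Let $d$ be the distance of a connected undirected graph on $V$. If $\emptyset\ne Y_1\subsetneq\dots\subsetneq Y_r\subsetneq Z\subseteq V$, then*
$$\sum_{i=1}^r d(Y_i,Z\setminus Y_i)\le 2(n-1).$$

*Proof.* Take a closed walk that traverses each edge of a spanning tree twice, and order $Z$ cyclically by first appearance. Call the distances between cyclically consecutive elements the *gaps*. Their sum is at most $2(n-1)$.

Let $c_k$ be the number of gaps of size at least $k$. If $d(Y_i,Z\setminus Y_i)\ge k$, then $c_k\ge1$, and $Y_i$ is a union of some of the $c_k$ intervals obtained by cutting the cyclic order at these gaps. The sets $Y_i$ are nonempty and strictly nested, so this holds for at most $c_k$ indices $i$.

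Summing over $k\ge1$ bounds the left-hand side by $\sum_k c_k$, which is the sum of the gaps. ∎

**Lemma 4.** *Let $z$ be a vertex of a strongly connected aperiodic graph on at most $n$ vertices. The lengths of the closed walks at $z$ of length at most $2n-1$ have greatest common divisor one.*

*Proof.* Let $g$ divide all these lengths. Let $a(i)$ be the distance from $z$ to $i$, and $b(i)$ the distance from $i$ to $z$.

For an arc $(i,j)$, the integer $g$ divides both $a(i)+1+b(j)$ and $a(j)+b(j)$. Hence $a(j)\equiv a(i)+1 \pmod g$. Thus $g$ divides the length of every cycle, and $g=1$. ∎

We now come to the main step. The idea is to observe $I_t$ on a single cycle, in a frame that turns with the height.

**Proposition 1.** *Let $Z=(z_0,\dots,z_{s-1})$ be a simple cycle in the closed class of $F$. For every $z\in Z$ and every word $w$ of $m\ge16n^2$ blocks, we have $Z\subseteq\{z\}w$.*

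*Proof.* Take $I_0=\{z\}$, read the indices of $Z$ modulo $s$, and define
$$X_t=\{\theta\in\mathbb Z_s \mid z_{\theta+h_t}\in I_t\}.$$
The block $F$ contains the arcs of the cycle, $B$ contains the reversed arcs, and $D_1,D_2$ contain all loops. Therefore $\emptyset\neq X_0\subseteq X_1\subseteq\cdots$.

An *epoch* is a maximal interval of times on which $X_t$ equals a fixed set $X\ne\mathbb Z_s$. We show that the epochs contain fewer than $16n^2$ times in total. This gives $X_m=\mathbb Z_s$, as required.

*Step 1: an epoch visits at most $3n$ heights.* The set $X$ is nonempty and proper, so it is not invariant under translation by $1$. By Lemma 4, the graph of $F$ has a closed walk at $z_0$ of some length $r\le 2n-1$ with $X+r\ne X$. Translation preserves cardinality, so neither $X+r$ nor $X-r$ is contained in $X$.

Suppose that two times $t<t'$ of the epoch satisfy $h_{t'}-h_t\ge s-1+r$. Choose $\theta\in X$ with $\theta-r\notin X$. Choose $h\in[h_t,h_t+s-1]$ with $\theta+h\equiv0\pmod s$.

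Heights change by at most one per block. So there are times $t\le t_1<t_2\le t'$ with $h_{t_1}=h$ and $h_{t_2}=h+r$. Since $\theta\in X$, we have $z_0\in I_{t_1}$. Lemma 1 and $(F^r)_{z_0z_0}>0$ then give $z_0\in I_{t_2}$. But $z_0=z_{(\theta-r)+h_{t_2}}$, so $\theta-r\in X$, a contradiction.

A descent by $s-1+r$ is excluded in the same way, using $(B^r)_{z_0z_0}>0$ and some $\theta\in X$ with $\theta+r\notin X$.

The heights of the epoch thus form an interval of at most $s-1+r\le3n$ integers. At most $\lceil 3n/s\rceil\le 4n/s$ of them lie in any given residue class modulo $s$.

*Step 2: visits to one height.* At every time of the epoch with height $h$, the set $I_t\cap Z$ equals
$$Y=\{z_{\theta+h}\mid\theta\in X\}.$$
By Lemma 2, there are fewer than $d_1(Y,Z\setminus Y)+d_2(Y,Z\setminus Y)$ such times. Note that $Y$ depends only on the epoch and on $h$ modulo $s$.

*Step 3: summation.* Fix a residue modulo $s$. The sets $Y$ attached to this residue by the successive epochs are strictly nested, nonempty and proper subsets of $Z$. By Lemma 3, their bounds from Step 2 sum to at most $4(n-1)$.

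By Step 1, each of these bounds is used for at most $4n/s$ heights. Summing over the $s$ residues, the number of times in epochs is at most
$$s\cdot\frac{4n}{s}\cdot4(n-1)<16n^2 .\qquad∎$$

Exchanging $A_1$ and $A_2$ gives the same statement for a simple cycle $Z'$ in the closed class of $B$. We fix two such cycles $Z$ and $Z'$. It remains to bring all agents to one of them.

**Lemma 5.** *Let $w$ be a word of $2n^2$ blocks. Then $\{i\}w$ meets $Z$ for every $i\in V$, or $\{i\}w$ meets $Z'$ for every $i\in V$.*

*Proof.* Let $I_0=\{i\}$. Every block has an arc from each vertex of $Z$ to a vertex of $Z$. So once $I_t$ meets $Z$, it does so at all later times. The same holds for $Z'$. The case distinction below depends on $w$ and not on $i$.

Suppose that the height takes at least $n$ values. By Lemma 1, some factor of $w$ dominates $F^k$ or $B^k$ with $k\ge n-1$. In the graph of $F$, every vertex reaches $Z$ within $n-1$ steps and can then follow the cycle. So in the first case $I_t$ meets $Z$ at the end of this factor. In the second case it meets $Z'$.

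Otherwise some height is visited more than $2n$ times. All distances $d_c$ are less than $n$, so Lemma 2 gives $I_t=V$ at the last of these visits. ∎

**Theorem 1.** *Let $S$ be a consensus pair with $n$ agents. Every product of at least $36n^2$ matrices of $S$ has a positive column. If moreover $A_1A_2$ is irreducible, every product of at least $40n^2$ matrices of $S$ is entrywise positive.*

*Proof.* Apply Lemma 5 to the first $2n^2$ blocks and Proposition 1 to the next $16n^2$. In the product of these $18n^2$ blocks, the columns indexed by $Z$, or those indexed by $Z'$, are positive.

If $F$ is irreducible, we can take for $Z'$ the cycle $Z$ traversed backwards. Let $w$ be the word formed by the next $2n^2$ blocks. Writing its matrices in the opposite order gives another word of blocks, whose graph is the reverse of the graph of $w$. Lemma 5, applied to that word, shows that $Zw=V$. The product of all $20n^2$ blocks is therefore positive.

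Further factors preserve both conclusions, since $A_1$ and $A_2$ have no zero row and no zero column. ∎

In the terminology of [1], every path of length $36n^2$ in the graph of faces of a consensus pair ends at the interior node, although this graph has about $3^n/2$ nodes.

**Example 1.** Irreducibility is needed in the second statement. The following consensus pair has a pattern that also appears in [9]:
$$A_1=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\1/2&1/2\end{pmatrix}.$$
Here $F=\begin{pmatrix}1/4&3/4\\0&1\end{pmatrix}$ has no positive power, and the cycles $Z=\{2\}$ and $Z'=\{1\}$ are disjoint.

The proof also yields a Wielandt-type bound for a matrix and its transpose.

**Corollary 1.** *Let $A$ be a primitive nonnegative $n\times n$ matrix such that $AA^\top$ is irreducible. Every product of $20n^2$ factors from $\{A,A^\top\}$ is positive.*

*Proof.* Take $F=A$, $B=A^\top$, $D_1=AA^\top$ and $D_2=A^\top A$. The matrix $A$ has no zero row or column, so $D_1$ and $D_2$ have positive diagonals. Each of them is irreducible exactly when the bipartite row–column graph of $A$ is connected, so both are irreducible. Finally, $FB=D_1$ and $BF=D_2$. The proof of the second statement of Theorem 1 uses no other property of the blocks. ∎

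## 5 Upper bounds on the consensus time

We first convert a bound on products into a bound on time.

**Lemma 6.** *Suppose that the nonzero entries of $S$ are at least $\delta\le1/2$ and that all products of length $k\ge1$ are scrambling. Then $T(S,\sigma)\le\delta^{-2k}$ for every $\sigma$.*

*Proof.* Each product of length $k$ contracts the seminorm by the factor $1-\delta^k$. Hence $T(S,\sigma)\le k\lceil\delta^{-k}\rceil\le 2^k\delta^{-k}\le\delta^{-2k}$. ∎

For periodic sequences we need an estimate for a single matrix. It rests on the usual decay of a weighted sum of squares (compare [8]). We will use it again in Section 6.

**Lemma 7.** *Let $M$ be an $n\times n$ stochastic matrix with a stationary distribution $\pi$. Let $\Gamma$ be a strongly connected aperiodic subgraph of its graph, with $\pi_iM_{ij}\ge\mu>0$ on the arcs of $\Gamma$. Suppose that, from every vertex, the Markov chain $M$ reaches a vertex of $\Gamma$ in expected time at most $H$, where $H\ge1$ is an integer. Put $K=n^2+8H$. Then*
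$$\|M^kx\|_{\mathcal P}\le\tfrac12\|x\|_{\mathcal P}\qquad\text{for all } x \text{ and all } k\ge17K^2/\mu .$$

*Proof.* By translation and scaling, assume $\|x\|_{\mathcal P}=\|x\|_\infty=1$. Put $y_k=M^kx$ and
$$E_k=\sum_{i,j}\pi_iM_{ij}\big(y_k(j)-y_{k+1}(i)\big)^2=\sum_i\pi_iy_k(i)^2-\sum_i\pi_iy_{k+1}(i)^2 .$$
The numbers $E_k$ are nonnegative and sum to at most one.

Consider the first $\lceil16K/\mu\rceil$ groups of $K$ consecutive indices. One of them, say $k_0,\dots,k_0+K-1$, has $\sum E_k\le\mu/(16K)$. Fix a vertex $i$ of $\Gamma$ and put $\gamma=y_{k_0+K}(i)$.

Let $j$ be a vertex of $\Gamma$ and let $0\le r\le8H$. There is a walk in $\Gamma$ from $i$ to $j$ of length exactly $K-r\ge n^2$. Every arc $(i',j')$ of $\Gamma$ satisfies $|y_{k+1}(i')-y_k(j')|\le\sqrt{E_k/\mu}$. Summing along the walk and applying the Cauchy–Schwarz inequality gives
$$|y_{k_0+r}(j)-\gamma|\le\tfrac14 .$$

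Now start the chain at any vertex and stop it when it reaches $\Gamma$, or at time $8H$ at the latest. By Markov's inequality, it fails to reach $\Gamma$ with probability at most $1/8$. The Markov property then shows that every entry of $y_{k_0+8H}$ is within $\frac14+2\cdot\frac18=\frac12$ of $\gamma$.

Finally, $k_0+8H\le K\lceil16K/\mu\rceil\le17K^2/\mu$, and the seminorm is nonincreasing. ∎

**Proposition 2.** *For $n\ge2$, $1\le p\le\infty$ and $\delta\le1/2$,*
$$T^*(n,p,\delta)\le\delta^{-72\,n\min(n,p)} .$$

*Proof.* Theorem 1 and Lemma 6 give the bound $\delta^{-72n^2}$ for every sequence.

Let $p$ be finite, and let $M$ be the product over one period. Its nonzero entries are at least $\eta=\delta^p$, and its powers converge to a matrix of rank one by Theorem 1. Take for $\Gamma$ its closed class.

Some vertex of $\Gamma$ has stationary mass at least $1/n$. So every vertex of $\Gamma$ has mass at least $\eta^{n-1}/n$, and we can take $\mu=\eta^n/n$.

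From any vertex, the chain reaches $\Gamma$ within $n$ steps with probability at least $\eta^n$. So we can take $H=\lceil n\eta^{-n}\rceil$, which gives $K\le17n^2\eta^{-n}$.

Lemma 7 now yields
$$T(S,\sigma)\le p\,\big\lceil17^3n^5\delta^{-3np}\big\rceil\le 2^{13+p+5n}\,\delta^{-3np}\le\delta^{-22np}.\qquad∎$$

## 6 A slow pair of graphs

The example is a ladder with two lanes and works like a ratchet. A random walker moving right falls onto one lane, and a walker moving left falls onto the other. The lanes have slightly different spacings, so each back-and-forth motion pulls the walker towards the middle. To resist this pull once, the walker must stay on the wrong lane for a constant fraction of the period. It must do so linearly many times in order to escape.

### 6.1 Construction

Fix integers $\ell\ge8$ and $N\ge256\ell$, and a real number $\delta\le1/6$. Put
$$\varepsilon=1/\ell,\qquad L=8\ell,\qquad \kappa=1/(6\delta)\ge1 .$$

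**Vertices.** For $i,j\in\mathbb Z$, place a vertex $u_i$ at position $i$ and a vertex $v_j$ at position $j-\varepsilon|j|$. Keep the vertices whose position lies in $[-N,N]$. Their number $n$ is at most $5N$. The lane $v$ has spacing $1+\varepsilon$ to the left of the origin and $1-\varepsilon$ to the right.

The four extreme vertices $u^-,u^+,v^-,v^+$ of the two lanes are the *ends*. The other vertices are *inner*.

**Edges.** Let $c(i)=1$ for even $i$ and $c(i)=2$ for odd $i$.

- The *lane edges* $u_iu_{i+1}$ and $v_iv_{i+1}$ have color $c(i)$ and weight $1$.
- A *rung* joins $u_i$ and $v_j$ whenever $i+j$ is odd and their positions differ by at most $5/2$. It has color $c(i)=c(j-1)$ and weight $\kappa$.
- In both colors, we add a loop at each end, and the edges $u^-v^-$ and $u^+v^+$ if they are not already present. These have weight $1$.

Let $G_c$ be the weighted graph of color $c$. Let $A_c$ be the matrix of the random walk that follows an incident edge of $G_c$ with probability proportional to its weight. A loop is counted once. For $\delta=1/6$, these are simple random walks.

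**Lemma 8.** *The graphs $G_1$ and $G_2$ are connected and have degree at most six. Every vertex is incident to a rung. The nonzero entries of $A_1$ and $A_2$ are at least $\delta$.*

*Proof.* The rungs of color $c$ join $U_c=\{u_i\mid c(i)=c\}$ to $V_c=\{v_j\mid c(j-1)=c\}$. Consecutive vertices of $U_c$ are at distance $2$. Consecutive vertices of $V_c$ are at a distance between $7/4$ and $9/4$.

Let $u_i,u_{i+2}\in U_c$. The interval $[i-\frac12,i+\frac52]\cap[-N,N]$ has length at least $5/2$. It therefore contains a vertex of $V_c$, which is adjacent to both $u_i$ and $u_{i+2}$. Moreover, every vertex of $V_c$ is within distance $1$ of $U_c$. So the rungs of color $c$ connect $U_c\cup V_c$. Since every vertex lies in $U_c\cup V_c$ for one value of $c$, every vertex is incident to a rung.

Each remaining vertex is joined to $U_c\cup V_c$ by a lane edge of color $c$, except possibly $u^-$ and $v^+$. These two are joined to $v^-$ and $u^+$ respectively. Hence $G_c$ is connected.

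In each color, a vertex has at most three rungs and at most three other edges. Its weighted degree is thus at most $6\kappa=1/\delta$. ∎

Consider a walker at an inner vertex of index $i$. We say that it is *heading right* if the next color is $c(i)$, and *heading left* otherwise. Its possible moves are the following.

| | heading right | heading left |
|---|---|---|
| at $u_i$ | to $u_{i+1}$, or along a rung | to $u_{i-1}$ only |
| at $v_i$ | to $v_{i+1}$ only | to $v_{i-1}$, or along a rung |

Each such move changes the parity of the index. Away from the ends, the walker therefore keeps its heading while the colors alternate, and it turns around when a color is repeated. Whenever a rung is available, the lane edge is chosen with probability at most $1/(1+\kappa)$.

### 6.2 The three test sequences

**Proposition 3.** *The matrices $A_1$, $A_2$ and $A_1A_2$ are primitive, so $S=\{A_1,A_2\}$ is a consensus pair. Each of the sequences (1) has consensus time $O(n^6\delta^{-17})$.*

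*Proof.* Let $z=u^-$, and let $M$ be one of $A_1$, $A_2$, $A_1A_2$ and $A_2A_1$. The loops at $z$ give $M_{zz}\ge\delta^2$. We claim that, from any vertex, the chain $M$ reaches $z$ in expected time at most $H=\lceil n^2\delta^{-5}\rceil$.

For $A_c$, the commute time identity [12] bounds this time by the sum of the weighted degrees multiplied by an effective resistance. The first factor is at most $n/\delta$ and the second is at most $n$.

For alternating colors, we describe a route to $z$.

1. At an inner vertex where a rung is available, take one.
2. A walker at an inner vertex is now heading left on lane $u$ or heading right on lane $v$. Its moves are forced until it reaches $z$ or $v^+$.
3. From $v^-$, move to $z$. From $v^+$, move to $u^+$.
4. From $u^+$, take the loop if the next color is not that of the lane edge, and then take the lane edge. The following moves are forced and lead to $z$.
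5. At $z$, take the loop if this is needed to make the total number of moves even.

This route has at most $2n$ moves, of which at most five are not forced. It is followed with probability at least $\delta^5$, which proves the claim.

In particular, $z$ is reachable from every vertex in the graphs of both $A_1A_2$ and $A_2A_1$. These graphs are reverses of each other, so they are strongly connected. All four matrices are therefore irreducible with a loop, and hence primitive.

The expected return time to $z$ is at most $1+H$, so $\pi_z\ge1/(1+H)$. We apply Lemma 7 with $\Gamma$ equal to the loop at $z$ and $\mu=\delta^2/(1+H)$. The resulting time is $O(H^3\delta^{-2})=O(n^6\delta^{-17})$. ∎

### 6.3 A slow periodic sequence

Let $\sigma^*$ be the periodic repetition of the word
$$(12)^{L/2}\,(21)^{L/2}.$$
We call each period, of length $2L=16\ell$, a *round*. Put
$$\lambda=\sqrt{1+\kappa},\qquad R=\lambda^{\ell N/2}.$$
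Since $(1+\kappa)^3\ge6\kappa$, we have $R\ge\delta^{-\ell N/12}$.

**Lemma 9.** *Consider a walker that starts at $u_0$ or $u_1$ and follows the colors of $\sigma^*$. The probability that it visits an end during the first $k$ rounds is at most $(k+1)/R$.*

*Proof.* Let $\xi_k$ be its position after $k$ rounds, and let $\tau$ be the first $k$ with $|\xi_k|>N-6L$. Each move changes the position by at most $5/2$, so the walker travels at most $5L$ in a round. The ends lie within distance $2$ of $\pm N$. Hence no end is visited in a round that starts with $|\xi_k|\le N-6L$, and it suffices to bound $\Pr(\tau\le k)$.

*Displacement in one round.* Suppose that $5L\le|\xi_k|\le N-6L$, and let $\varsigma=\pm1$ be the sign of $\xi_k$. Throughout the round, the walker stays on one side of the origin, where lane $v$ has spacing $1-\varsigma\varepsilon$. It heads right during one half of the round and left during the other. The order of the two halves depends on the parity of its index.

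While heading right, it makes some number $a$ of moves along lane $u$. It then takes $r\in\{0,1\}$ rungs and makes its remaining moves along lane $v$. Its displacement is
$$L-\varsigma\varepsilon(L-a)+r(\zeta-1+\varsigma\varepsilon),\qquad|\zeta|\le\tfrac52 .$$

While heading left, it makes some number $b$ of moves along lane $v$. It then takes $r'\in\{0,1\}$ rungs and makes its remaining moves along lane $u$. Its displacement is
$$-L+\varsigma\varepsilon b+r'(\zeta'+1),\qquad|\zeta'|\le\tfrac52 .$$

The sum of the two rung terms has absolute value at most $5+\varepsilon\le6$. Adding the displacements and multiplying by $\varsigma\ell$, we obtain
$$\ell\big(|\xi_{k+1}|-|\xi_k|\big)\le-(L-a-b)+6\ell=a+b-2\ell. \tag{2}$$

*An exponential potential.* Conditionally on everything before the relevant half-round, $\Pr(a\ge j)\le\lambda^{-2j}$. The corresponding conditional expectation therefore satisfies
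$$\mathbb E\,\lambda^a\le1+\sum_{j\ge1}(\lambda^j-\lambda^{j-1})\lambda^{-2j}=1+\lambda^{-1}\le2 .$$
The same bound holds for $b$.

Put $\Phi_k=\lambda^{\ell|\xi_k|}$, and let $\mathcal F_k$ be the history of the first $k$ rounds. In the situation above, (2) gives
$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le4\lambda^{-2\ell}\,\Phi_k\le\Phi_k .$$
If instead $|\xi_k|<5L$, then $\Phi_{k+1}\le\lambda^{10\ell L}$.

In both cases, the conditional expectation of $\Phi$ increases by at most $\lambda^{10\ell L}$ in each round before $\tau$. Since $\Phi_0\le\lambda^{10\ell L}$, we get
$$\mathbb E\,\Phi_{\min(k,\tau)}\le(k+1)\lambda^{10\ell L}.$$
On the event $\tau\le k$, we have $\Phi_\tau\ge\lambda^{\ell(N-6L)}$. Markov's inequality and $N\ge32L$ give
$$\Pr(\tau\le k)\le(k+1)\lambda^{-\ell(N-16L)}\le(k+1)/R .\qquad∎$$

A walker that avoids the ends remembers the parity of its starting index. This is what delays consensus.

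**Proposition 4.** *We have $T(S,\sigma^*)\ge R$. The expected time for a walker starting at $u_0$ and following $\sigma^*$ to visit an end is also at least $R$.*

*Proof.* Let $k=\lceil R/4\rceil-2$. Then $(k+1)/R<1/4$ and $k\ge R/8$, so $2Lk\ge16R$. By Lemma 9, a walker starting at $u_0$ or $u_1$ avoids the ends for $k$ rounds with probability greater than $3/4$. This proves the second statement.

Let $x_0$ be the indicator vector of the vertices of even index, so that $\|x_0\|_{\mathcal P}=1/2$. The period of $\sigma^*$ is a palindrome. Hence
$$x(2Lk)=\big[(A_1A_2)^{L/2}(A_2A_1)^{L/2}\big]^k x_0 ,$$
and the entry of this vector at a vertex is the probability that a walker starting there has an even index after $k$ rounds.

A walker that avoids the ends has the same parity after each round as at the start. The entry at $u_0$ is therefore greater than $3/4$, and the entry at $u_1$ is less than $1/4$. Thus $\|x(2Lk)\|_{\mathcal P}>\frac12\|x_0\|_{\mathcal P}$, and $T(S,\sigma^*)>2Lk\ge R$. ∎

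## 7 The worst-case consensus time

We can now answer Problem 2. We have made no attempt to optimize the constants.

**Theorem 2.** *There is an absolute constant $\alpha>0$ such that, for all $n\ge10240$, $128\le p\le\infty$ and $0<\delta\le1/6$,*
$$\delta^{-\alpha\,n\min(n,p)}\;\le\;T^*(n,p,\delta)\;\le\;\delta^{-72\,n\min(n,p)} .$$
*The lower bound is attained by two reversible matrices whose graphs have degree at most six, and for which the three test sequences have consensus time $O(n^6\delta^{-17})$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, use the construction of Section 6 with
$$N=\lfloor n/5\rfloor,\qquad \ell=\big\lfloor\min(N/256,\;p/16)\big\rfloor\ge8 .$$
It has at most $n$ agents, and $\sigma^*$ has period $16\ell\le p$. Moreover, $N\ge n/6$ and $\ell\ge\min(n,p)/3072$. Propositions 3 and 4, together with $R\ge\delta^{-\ell N/12}$, complete the proof. ∎

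The same example shows that the answer to Problem 1 is quadratic.

**Corollary 2.** *For every $n\ge10240$, some consensus pair with at most $n$ agents has a non-scrambling product of length $\Omega(n^2)$. In particular, the order of the bounds in Theorem 1 cannot be improved.*

*Proof.* Take the pair of Theorem 2 with $p=\infty$. If all its products of length $k$ are scrambling, then Lemma 6 gives $2k\ge\alpha n^2$. For this pair $A_1A_2$ is irreducible, so the conclusion applies to both statements of Theorem 1. ∎

Finally, we specialize to unweighted graphs. In the *equal-neighbor rule*, each agent takes the plain average of the values of its neighbors. An agent counts as its own neighbor only if it has a loop.

**Corollary 3.** *Fix $\Delta\ge6$ and let $n$ tend to infinity.*

1. *Among consensus pairs given by the equal-neighbor rule on two graphs with at most $n$ vertices and degree at most $\Delta$, the worst-case consensus time is $2^{\Theta(n^2)}$.*
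2. *There are two connected graphs with loops, on a common set of at most $n$ vertices and of degree at most six, with the following property. The switched simple random walk visits all vertices almost surely for every switching sequence, and its expected cover time, maximized over sequences and starting vertices, is $2^{\Theta(n^2)}$.*

*Proof.* For the first statement, apply Proposition 2 with $\delta=1/\Delta$, and the construction of Theorem 2 with $\delta=1/6$ and $p=\infty$.

For the second statement, use the same construction. The lower bound follows from Proposition 4. By Theorem 1, a prescribed vertex is visited in any window of $40n^2$ steps with conditional probability at least $6^{-40n^2}$. The expected cover time is thus at most $40n^3\,6^{40n^2}$. ∎

## 8 Conclusion

We have quantified the criterion of [1] for two undirected stochastic matrices. When the three test sequences converge, every product of quadratic length contracts, and the worst-case consensus time has exponent of order $n^2$. A switching sequence of linear period already realizes this order, even when the test sequences converge in polynomial time. For shorter periods $p\ge128$, the exponent has order $np$.

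Zero diagonal entries are essential to this behavior. A product of $n-1$ connected undirected matrices with positive diagonals is positive, so Lemma 6 bounds the consensus time of such systems by $\delta^{-2(n-1)}$.

Two questions remain open. We do not know the optimal constant in Theorem 1. For the equal-neighbor rule without a bound on the degrees, our results place the worst-case consensus time between $2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$, and we do not know whether the logarithm is needed.
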